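# Feature learning on infinite-dimensional data: a sharp smoothness threshold in the mean-field regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for mean-field networks on a Hilbert space assume that the target comes from a parameter distribution with bounded KL divergence from a Gaussian measure. We ask which functions these are, and whether learning them requires feature learning. We answer both questions for inputs that form a stationary family with $d$ latent coordinates, such as shifted curves or Matérn kernel embeddings. In this setting ridge regression works in a Sobolev space $H^s$. We first prove that the KL ball of the tanh network spans exactly $H^s$ if and only if $s\le 5/2$, whatever the value of $d$. Above this threshold, its Sobolev regularity stays at $5/2$. Next, we determine the minimax regression rate up to logarithmic factors and show that the KL-regularized empirical risk minimizer attains it. Linear estimators have the optimal exponent when $s\le5/2$, and every linear estimator is polynomially slower when $s>5/2$.

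## 1 Introduction

Nishikawa et al. (2022) studied two-layer mean-field networks whose inputs lie in a Hilbert space, with functional data and kernel embeddings as the motivating examples. Their objective penalizes the KL divergence of the parameter distribution from a Gaussian measure $\nu$. They gave global optimization guarantees and an $O(n^{-1/2})$ generalization bound for targets in a KL ball. In their experiment the network outperformed ridge regression and the Nadaraya–Watson estimator, which they attributed to feature learning.

Infinite-dimensional input makes this attribution delicate. On $\mathbb R^d$, a hidden layer obviously adds something to linear regression. On a Hilbert space, a linear functional of the input can already be an arbitrary smooth function of the variables that generate the data, and a sigmoid of a smooth function is again smooth. This raises the following question.

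*When does the KL ball contain anything that a linear model could not learn equally well?*

Suppose that the linear model has hypothesis space $H^s(\mathbb T^d)$. Moving a neuron a distance $R$ in this space costs about $R^2$ in KL divergence, so a fraction $R^{-2}$ of the neurons can move that far. Together they can produce a step of height $R^{-2}$ and width $R^{-1}$, whose $H^s$ norm is $R^{s-5/2}$. This suggests a threshold at $s=5/2$. The difficulty is to control all other distributions, because a typical neuron does not itself belong to $H^s$.

**Our contributions.** Let $s>d/2$, and put

$$
r_0=\frac{d+5}{2}-\frac{d-1}{2s-1},\qquad s_*=\frac{d+6+\sqrt{d^2+24}}{4}.
$$

- We prove that the KL ball spans $H^s$ exactly when $s\le5/2$, including the endpoint.
- We determine the best rate of linear estimators on the KL ball, up to constants.
- We determine the minimax rate up to logarithmic factors, and prove that the regularized network attains it.

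The rates for squared error fall into three regimes.

| Smoothness | Span of the KL ball | Linear estimators | Minimax, attained by the network |
|---|---|---|---|
| $s\le 5/2$ | $H^s$ | $n^{-2s/(2s+d)}$ | $n^{-2s/(2s+d)}$ |
| $5/2<s\le s_*$ | larger than $H^s$ | $n^{-5/(5+d)}$ | $n^{-2s/(2s+d)}$ |
| $s>s_*$ | larger than $H^s$ | $n^{-5/(5+d)}$ | $n^{-2r_0/(2r_0+d)}$ |

**Other related works.** The $n^{-1/2}$ bounds for KL balls rest on the Rademacher estimate of Chen et al. (2020). Takakura and Suzuki (2024) separated a KL-restricted Barron class from kernel methods as the Euclidean input dimension grows. Suzuki and Akiyama (2021) separated noisy gradient descent from linear estimators for a class of teacher networks. For Euclidean ridge functions, Siegel and Xu (2024) found sharp entropy bounds, and Parhi and Nowak (2023) compared linear and nonlinear estimation rates.

The closest models are those of Chen, Vanden-Eijnden and Bruna (2026) and Chen (2023). They also treat pre-activations as random functions, and prove Rademacher bounds for other complexity measures. Sonoda et al. (2026) study universal approximation on infinite-dimensional inputs. We know of no earlier criterion for a KL ball to exceed the space of the linear model. Borrowed techniques are credited where they are used.

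## 2 Mean-field network on a stationary family of inputs

**Neural network model.** We follow Nishikawa et al. (2022), with the activations used in their experiment. Let $\mathcal H=\mathbb Re_0\oplus\mathcal H_0$ be a separable Hilbert space. For $\theta=ae_0+w$ and $x\in\mathcal H_0$, set

$$
h_\theta(x)=\tanh(a)\tanh\langle w,x\rangle,\qquad h_\pi(x)=\mathbb E_{\theta\sim\pi}[h_\theta(x)].
$$

The reference measure is $\nu=N(0,A^{-1})$, where $e_0$ is an eigenvector of $A$. They take $A^{-1}$ to be trace class. We also allow $A=\lambda_1 I$, in which case $\langle w,\cdot\rangle$ is read as a Gaussian process on $\mathcal H_0$.

**Notations.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\langle k\rangle=1+|k|$, and $\|f\|_{H^s}^2=\sum_{k\in\mathbb Z^d}\langle k\rangle^{2s}|\hat f(k)|^2$. Constants in $\lesssim$ and $\asymp$ may depend on the model and on the KL radius $B>0$.

**Assumption 1.** *The inputs form a continuous family $(x_t)_{t\in\mathbb T^d}$ in $\mathcal H_0$. For some $s>d/2$,*

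$$
\langle x_t,A^{-1}x_{t'}\rangle=K(t-t'),\qquad \kappa_k:=\hat K(k)\asymp\langle k\rangle^{-2s}.
$$

**Remark.** The map $t\mapsto x_t$ is then injective, so we regard $h_\pi$ as a function of $t$. Ridge regression with penalty $\langle w,Aw\rangle$ has hypothesis space $H^s$. Under $\nu$, the pre-activation $Z(t)=\langle w,x_t\rangle$ is a continuous stationary Gaussian field whose Cameron–Martin space is $H^s$, with an equivalent norm.

We may identify $\theta$ with $(a,Z)$. Indeed, pushing forward does not increase KL divergence, and a density depending only on $(a,Z)$ lifts with the same divergence.

**Objective.** Define the KL ball

$$
\mathcal F(B)=\{h_\pi:\mathrm{KL}(\pi\|\nu)\le B\},\qquad \mathcal F=\mathcal F(1).
$$

We observe $x_{t_i}$ and $y_i=f^\circ(t_i)+\zeta_i$ for $i=1,\dots,n$. The $t_i$ are uniform, the $\zeta_i$ are standard Gaussian, all are independent, and $f^\circ\in\mathcal F(B)$. The regularized empirical risk minimizer is

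$$
\hat\pi=\operatorname*{argmin}_\pi\ \frac1{2n}\sum_{i=1}^n(y_i-h_\pi(t_i))^2+\lambda_2\mathrm{KL}(\pi\|\nu). \tag{1}
$$

The results involve two smoothness indices:

$$
\rho=\min\{s,5/2\},\qquad r=\min\{s,r_0\}.
$$

## 3 Function space of the KL ball

Our first result compares the KL ball with Sobolev balls. Its proof is in Appendix A.

**Theorem 2.** *Under Assumption 1, there are $c,C>0$ such that*

$$
\{f:\|f\|_{H^s}\le c\}\subset\mathcal F(B)\subset\{f:\|f\|_{H^\rho}\le C\}.
$$

*If $s>5/2$, some $f\in\mathcal F(B)$ belongs to no $H^{\rho'}$ with $\rho'>5/2$. In particular, $\operatorname{span}\mathcal F(B)=H^s$ if and only if $s\le5/2$.*

Below the threshold, the KL ball is therefore a ball of the linear model, up to constant factors. Above it, making the reference measure smoother no longer improves the worst-case Sobolev regularity of the network.

The additional functions require a substantial change of features. For every $s$, if $d\pi/d\nu\in L^2(\nu)$, as in a random-feature model, then $h_\pi\in H^s$ (Appendix A.2).

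The upper inclusion is proved in two steps. **(i)** Gaussian isoperimetry reduces arbitrary distributions $\pi$ to deterministic neurons with pre-activation $u\in H^s$, weighted by $(1+\|u\|_{H^s})^{-2}$. **(ii)** A composition estimate shows that this weight suffices up to smoothness $5/2$.

## 4 Estimation rates

An estimator is *linear* if $\hat f=\sum_i y_i\varphi_i$, where the functions $\varphi_i$ may depend on all the inputs but not on the outputs. This includes ridge regression, the Nadaraya–Watson estimator, and kernel ridge regression with any kernel on $\mathcal H_0$, when their tuning does not use the labels.

**Theorem 3.** *Under Assumption 1,*

$$
\inf_{\hat f\ \mathrm{linear}}\ \sup_{f^\circ\in\mathcal F(B)}\mathbb E\|\hat f-f^\circ\|_2^2\asymp n^{-2\rho/(2\rho+d)}.
$$

**Theorem 4.** *Under Assumption 1,*

$$
\inf_{\hat f}\ \sup_{f^\circ\in\mathcal F(B)}\mathbb E\|\hat f-f^\circ\|_2^2\gtrsim n^{-2r/(2r+d)}.
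$$

*Moreover, there is $C_0$, independent of $B$, such that for large $n$ the estimator (1) with $\lambda_2=n^{-2r/(2r+d)}(\log n)^{C_0}$ satisfies*

$$
\sup_{f^\circ\in\mathcal F(B)}\mathbb E\|h_{\hat\pi}-f^\circ\|_2^2\lesssim n^{-2r/(2r+d)}(\log n)^{C_0}.
$$

Both theorems are proved in Appendix B. Since $r>d/2$, the rate in Theorem 4 is always faster than $n^{-1/2}$. Direct calculation shows that $r>\rho$ exactly when $s>5/2$, and that $r=s$ exactly when $s\le s_*$.

Thus, for $5/2<s\le s_*$, the network learns a class larger than the $H^s$ ball with no loss in the exponent. For $s>s_*$, the rate is set by steps along curved hypersurfaces. A step of width $1/N$ can be displaced independently on $N^{2(d-1)/(2s-1)}$ patches, which accounts for the second term of $r_0$.

## 5 Examples

**Shifted curves.** Let $\mathcal H_0=L^2(\mathbb T)$, and let $A^{-1}$ act on it as a Fourier multiplier of size $\langle k\rangle^{-2}$. This is the decay in condition (A1) of Nishikawa et al. Take $x_t=x_0(\cdot-t)$ with $|\hat x_0(k)|\asymp\langle k\rangle^{-q}$, $q>1/2$. Then $s=q+1$, so feature learning improves the exponent exactly when $q>3/2$.

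For a template with one jump ($q=1$), both rates are $n^{-4/5}$. For a template with one kink ($q=2$), the network attains $n^{-6/7}$ up to logarithms, while the best linear rate is $n^{-5/6}$. The latter two rates persist for every $q>2$, which is the range in which their condition (A4) holds.

**Kernel embeddings.** Let $\mathcal H_0$ be the RKHS of a periodized Matérn kernel of order $\alpha>0$. Let $x_t$ be its canonical feature map and $A=\lambda_1I$. Then $s=\alpha+d/2$. For the Laplace kernel ($\alpha=1/2$), the network improves on the best linear exponent if and only if $d\ge5$.

## 6 Conclusion

For stationary families of infinite-dimensional inputs, the KL-regularized tanh network exceeds the linear model exactly when $s>5/2$. This holds both for the functions it represents and for the exponent at which it learns them. Our results concern the exact minimizer of (1) and do not bound its computational cost. The logarithmic gap in Theorem 4 and the nonstationary case remain open.

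# Appendix

## A Missing proofs in Section 3

### A.1 Auxiliary results

The class $\mathcal F$ is uniformly bounded by one. It is symmetric, by the change $a\mapsto-a$, and closed under mixtures, by convexity of KL divergence. Since $h_\nu=0$, mixing with $\nu$ gives

$$
h_\pi\in(1+\mathrm{KL}(\pi\|\nu))\mathcal F,\qquad
\min\{1,B\}\mathcal F\subset\mathcal F(B)\subset\max\{1,B\}\mathcal F. \tag{2}
$$

We may therefore take $B=1$, except in Appendix B.3.

Let $\mathcal S$ be the set of functions $\psi$ that are holomorphic on $|\operatorname{Im}y|<1$, real on $\mathbb R$, and satisfy

$$
|\psi(y)|\le1,\qquad |\psi'(y)|\le e^{-|\operatorname{Re}y|}.
$$

Cauchy's estimate gives $|\psi^{(j)}(y)|\lesssim_j e^{-|y|}$ for real $y$ and $j\ge1$.

Choose $L$ with $\mathbb P(\|Z\|_\infty\le L)\ge3/4$. Multiply $z\mapsto\tanh(z+y)$ by a smooth cutoff supported in $(-2L,2L)$ and equal to one on $[-L,L]$. Expanding the product in a real Fourier series on $[-2L,2L]$ gives

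$$
\tanh(z+y)=\sum_{j\ge1}c_j\tau_j(z)\psi_j(y)\qquad(|z|\le L,\ y\in\mathbb R). \tag{3}
$$

Here $\tau_j$ is a sine or cosine of frequency $O(j)$, $\psi_j\in\mathcal S$, and $c_j\ge0$ decays faster than every power of $j$. To see this, integrate the Fourier coefficients by parts in $z$. On the strip, tanh is bounded and each of its derivatives decays exponentially.

For a finite signed measure $g$ on $\mathbb T^d$, write $g(f)=\int f\,dg$, and define

$$
\mathcal D_\psi=\left\{\frac{\psi(u)}{(1+\|u\|_{H^s})^2}:u\in H^s\right\},\qquad
\|g\|_\psi=\sup_{f\in\mathcal D_\psi}|g(f)|.
$$

The next lemma combines (3) with the isoperimetric argument behind the generalized Fernique theorem of Friz and Oberhauser (2010).

**Lemma 5.** *For every $g$,*

$$
\sup_{f\in\mathcal F}|g(f)|\lesssim\sum_jc_j\,\mathbb E\|\tau_j(Z)g\|_{\psi_j}.
$$

*Proof.* Let $\Theta(z)=\sum_jc_j\|\tau_j(z)g\|_{\psi_j}$, and take any $M>\mathbb E\Theta(Z)$. By Markov's inequality, the set

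$$
\mathcal A=\{z:\|z\|_\infty\le L,\ \Theta(z)\le4M\}
$$

has probability at least $1/2$. For $z\in\mathcal A$ and $u\in H^s$, (3) gives

$$
|g(\tanh(z+u))|\le4M(1+\|u\|_{H^s})^2.
$$

By Borell's inequality (1975), $Z$ is within Cameron–Martin distance $R$ of $\mathcal A$ with probability at least $1-e^{-R^2/2}$. Hence $X=|g(\tanh Z)|$ satisfies $\mathbb E_\nu e^{X/(CM)}\le2$. The entropy inequality $\mathbb E_\pi Y\le\mathrm{KL}(\pi\|\nu)+\log\mathbb E_\nu e^Y$ now yields

$$
|g(h_\pi)|\le\mathbb E_\pi X\le CM(\mathrm{KL}(\pi\|\nu)+\log2).\qquad\square
$$

**Lemma 6.** *For every trigonometric polynomial $g$, we have $\mathbb E\|\tau_j(Z)g\|_{H^{-\rho}}\lesssim j^C\|g\|_{H^{-\rho}}$.*

*Proof.* The sequence $\bar\kappa=\kappa/K(0)$ is a probability distribution on $\mathbb Z^d$. If $m\ge1$ vectors sum to $k$, one of them has length at least $|k|/m$. Therefore

$$
\bar\kappa^{*m}(k)\lesssim m^{2s+1}\langle k\rangle^{-2s}. \tag{4}
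$$

The stationary field $e^{i\xi Z}$ has second-moment function $e^{-\xi^2(K(0)-K(t))}$. Its Fourier coefficients are thus orthogonal, with second moments

$$
S_\xi(k)=e^{-\xi^2K(0)}\sum_{m\ge0}\frac{(\xi^2K(0))^m}{m!}\bar\kappa^{*m}(k)
\lesssim\langle\xi\rangle^C\langle k\rangle^{-2s}.
$$

Consequently,

$$
\mathbb E\|e^{i\xi Z}g\|_{H^{-\rho}}^2
\lesssim\langle\xi\rangle^C\sum_l|\hat g(l)|^2\sum_k\langle k\rangle^{-2\rho}\langle k-l\rangle^{-2s}.
$$

For $|k|\ge|l|/2$, the inner summand is $O(\langle l\rangle^{-2\rho}\langle k-l\rangle^{-2s})$. For the other $k$, it is $O(\langle l\rangle^{-2\rho}\langle k\rangle^{-2s})$, because $\rho\le s$. Since $2s>d$, the inner sum is $O(\langle l\rangle^{-2\rho})$. Writing $\tau_j$ in terms of exponentials finishes the proof. $\square$

The following is an instance of the sharp composition estimates of Bourdaud, Moussai and Sickel (2010); see also Bourdaud and Sickel (2011). We give a direct proof using the integration by parts from that literature.

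**Lemma 7.** *Uniformly over $\psi\in\mathcal S$ and $u\in H^\rho\cap L^\infty$,*

$$
\|\psi(u)\|_{H^\rho}\lesssim1+(1+\|u\|_\infty)\|u\|_{H^\rho}.
$$

*Proof.* We first treat the exponent $5/2$, with $d=1$ and $u$ smooth. Put $b=1+\|u\|_\infty$ and $E=\|u\|_{H^{5/2}}$. The Gagliardo–Nirenberg inequalities (Brezis and Mironescu, 2018) give

$$
\|u'\|_5\lesssim b^{3/5}E^{2/5},\qquad \|u''\|_{5/2}\lesssim b^{1/5}E^{4/5}.
$$

Let $\mathsf M$ be the Hardy–Littlewood maximal operator. Its $L^p$ boundedness and Hölder's inequality imply

$$
\int|u''|^2\,\mathsf Mu'\lesssim bE^2,\qquad I:=\int|u'|^3\,\mathsf Mu''\lesssim b^2E^2. \tag{5}
$$

Write $\Delta_hf(x)=f(x+h)-f(x)$, and let $[f]^2=\int_{\mathbb T}\int_{|h|\le1/2}|\Delta_hf|^2h^{-2}\,dh\,dx$ be the squared $H^{1/2}$ seminorm. We will use

$$
\int\frac{\min\{p,q|h|\}^2}{h^2}\,dh\lesssim pq,\qquad
\int\frac{\min\{p,qh^2\}^2}{h^2}\,dh\lesssim p^{3/2}q^{1/2}.
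$$

Consider the two terms of $(\psi(u))''=\psi'(u)u''+\psi''(u)u'^2$. For the first,

$$
|\Delta_h(\psi'(u)u'')|\lesssim|\Delta_hu''|+|u''|\min\{1,|h|\mathsf Mu'\}.
$$

Thus $[\psi'(u)u'']^2\lesssim bE^2$ by (5).

For $[u'^2]^2$, symmetry of the double integral lets us keep only the pairs with $|u'(x+h)|\le|u'(x)|$, at the cost of a factor two. On those pairs,

$$
|\Delta_h(u'^2)|\lesssim|u'|\min\{|u'|,|h|\mathsf Mu''\},
$$

so $[u'^2]^2\lesssim I$.

For the second term, we similarly keep only the pairs with $|\psi''(u(x+h))|\le|\psi''(u(x))|$. On those pairs,

$$
|\Delta_h\psi''(u)|\lesssim\min\{e^{-|u|},|h||u'|+h^2\mathsf Mu''\}.
$$

The product rule for differences and the arithmetic–geometric mean inequality give

$$
[\psi''(u)u'^2]^2
\lesssim I+\int e^{-|u|}\left(|u'|^5+|u'|^4(\mathsf Mu'')^{1/2}\right)
\lesssim I+\int e^{-|u|}|u'|^5.
$$

With $F(y)=\int_0^ye^{-|z|}dz$, the last integral equals $-4\int F(u)|u'|^3u''\lesssim I$. Hence $[(\psi(u))'']\lesssim bE$.

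For general $d$, square this estimate on each coordinate line, integrate over the lines, and use $|k|^5\asymp\sum_i|k_i|^5$. Mollification and Fatou's lemma remove the smoothness assumption.

Finally, suppose $\rho<5/2$. Let $u_j$ be a smooth Fourier truncation of $u$ at frequency $2^j$, so that $\|u_j\|_\infty\lesssim\|u\|_\infty$. The part of $\psi(u)$ with frequencies above $2^j$ has $L^2$ norm at most

$$
\|u-u_j\|_2+C2^{-5j/2}(1+b\|u_j\|_{H^{5/2}}).
$$

Multiply by $2^{j\rho}$, square, and sum over $j\ge0$. Since $0<\rho<5/2$, summing the geometric series at each frequency gives $O(1+b^2\|u\|_{H^\rho}^2)$. $\square$

We next construct elements of $\mathcal F$. Let $\bar\sigma(y)=\mathbb E\tanh(y+Z(0))$. Let $\phi$ be a real Schwartz Meyer wavelet. Its integer translates are orthonormal, and $\hat\phi$ is supported in $1/3\le|\xi|\le4/3$.

**Lemma 8.** *(i) For $u\in H^s$, we have $c(1+\|u\|_{H^s})^{-2}\bar\sigma(u)\in\mathcal F$.*

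*(ii) If $N\ge1$, $\|u\|_{H^s}+\|v\|_{H^s}\lesssim N$ and $\|v\|_\infty\lesssim1$, then $cN^{-2}\phi(u)v\in\mathcal F$.*

*Proof.* (i) Translate $(a,Z)$ by $(1,u)$. By the Cameron–Martin formula, this costs $O(1+\|u\|_{H^s}^2)$ in KL divergence. The output is $\mathbb E[\tanh(a+1)]\bar\sigma(u)$, with a positive prefactor. Apply (2).

(ii) Fix $\gamma\in C_c^\infty(\mathbb R)$ with $\gamma(y)=y$ throughout the allowed range of $v$. Fourier inversion gives

$$
\phi(x)\gamma(y)=\int\phi_p(x+py)\,dp,\qquad
\hat\phi_p(\xi)=|\xi|\hat\gamma(p\xi)\hat\phi(\xi).
$$

The Fourier transform of $\bar\sigma'$ is smooth and strictly positive, since this holds for both $\operatorname{sech}^2$ and the Gaussian density. Define $m$ by its Fourier transform in the second variable:

$$
\hat m(p,\xi)=2\pi i\xi\,\hat\phi_p(\xi)\big/\widehat{\bar\sigma'}(\xi).
$$

Because $\hat\phi$ has compact support away from zero, $m$ is a Schwartz function on $\mathbb R^2$, and $\phi_p=\bar\sigma*m(p,\cdot)$. Therefore

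$$
\phi(u)v=\iint\bar\sigma(u+pv-b)\operatorname{Re}m(p,b)\,dp\,db.
$$

By (i), $\bar\sigma(u+pv-b)\in CN^2(1+|p|+|b|)^2\mathcal F$. This weight is integrable against $|m|$. Symmetry and closure under mixtures finish the proof. $\square$

### A.2 Proof of Theorem 2

**Upper inclusion.** Since $\|u\|_\infty\lesssim\|u\|_{H^s}$, Lemma 7 gives $\|g\|_\psi\lesssim\|g\|_{H^{-\rho}}$. Lemmas 5 and 6 then imply

$$
\sup_{f\in\mathcal F}\left|\int fg\right|\lesssim\sum_jc_jj^C\|g\|_{H^{-\rho}}\lesssim\|g\|_{H^{-\rho}}
$$

for every real trigonometric polynomial $g$. By duality, $\mathcal F$ is bounded in $H^\rho$.

**Lower inclusion.** The map $\bar\sigma:\mathbb R\to(-1,1)$ is a smooth diffeomorphism. If $\|f\|_{H^s}$ is small, then $\|f\|_\infty\le1/2$. Composition with a smooth function maps bounded subsets of $H^s$ to bounded subsets when $s>d/2$ (Bourdaud and Sickel, 2011). Hence $u=\bar\sigma^{-1}(f)$ has bounded $H^s$ norm, and Lemma 8(i) gives $cf\in\mathcal F$.

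**Sharpness.** Identify $\mathbb T^d$ with $[-1/2,1/2)^d$. Fix $\chi\in C_c^\infty(-1/3,1/3)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/4,1/4]$. Also fix a smooth $\tilde\chi$ supported in $|t|<1/2$ and equal to one on $|t|\le1/3$.

Let $\omega$ be a unit vector, $N_j=16^j$, and $f_j(t)=\chi(|t|)\phi(N_j\omega\cdot t)$. Applying Lemma 8(ii) with $u=N_j\tilde\chi(t)\,\omega\cdot t$ and $v=\chi(|t|)$, we obtain

$$
f=c\sum_{j\ge1}j^{-2}N_j^{-2}f_j\in\mathcal F.
$$

We have $\|f_j\|_2\asymp N_j^{-1/2}$. Outside the annulus $N_j/4\le|k|\le2N_j$, the coefficients $\hat f_j(k)$ are $O_M((N_j+|k|)^{-M})$ for every $M$. These annuli are disjoint. For large $j$, the part of $f$ in the $j$-th annulus therefore has norm $\gtrsim j^{-2}N_j^{-5/2}$. Thus $f\notin H^{\rho'}$ whenever $\rho'>5/2$. $\square$

**Remark (square-integrable densities).** Let $b_m$ be the normalized Hermite coefficients of $y\mapsto\tanh(\sqrt{K(0)}\,y)$. They decay faster than every power, since all derivatives of this function are bounded. By (4),

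$$
\mathbb E\left|\int g\tanh Z\right|^2=\sum_k|\hat g(k)|^2\sum_{m\ge1}b_m^2\bar\kappa^{*m}(k)\lesssim\|g\|_{H^{-s}}^2.
$$

Cauchy–Schwarz and duality give $\|h_\pi\|_{H^s}\lesssim\|d\pi/d\nu\|_{L^2(\nu)}$.

## B Missing proofs in Section 4

### B.1 Proof of Theorem 3 and of the lower bound in Theorem 4

For the linear upper bound, estimate each Fourier coefficient with $|k|\le N$ by $n^{-1}\sum_jy_je^{-2\pi ik\cdot t_j}$. Each estimate is unbiased and has variance at most $2/n$. By Theorem 2, the risk is $O(N^d/n+N^{-2\rho})$. Take $N\asymp n^{1/(2\rho+d)}$.

Since $\mathcal F$ contains an $H^s$ ball, every estimator has worst-case risk $\gtrsim n^{-2s/(2s+d)}$ (Stone, 1982). This proves both lower bounds when $s\le5/2$. Assume from now on that $s>5/2$.

**A system of thin plates.** The following geometry is modeled on curvelets (Candès and Donoho, 2004). Let $N$ be large and $\ell=N^{2/(2s-1)}\le\sqrt N$. Choose $\asymp(N/\ell)^{d-1}$ unit vectors $\omega$ such that distinct ones satisfy $|\omega\pm\omega'|\ge C\ell/N$. Let $O_\omega t\in\mathbb R^{d-1}$ be orthonormal coordinates of the projection of $t$ onto $\omega^\perp$.

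Let $\eta$ be a tensor Meyer scaling function on $\mathbb R^{d-1}$. It is Schwartz and band-limited, with orthonormal integer translates. When $d=1$, use one direction and $\eta=1$. For $b\in\mathbb Z$ and $p\in\mathbb Z^{d-1}$ with $|b|\le N/16$ and $|p|\le\ell/16$, put

$$
G_{\omega,b,p}(t)=\phi(N\omega\cdot t-b)\,\eta(\ell O_\omega t-p).
$$

These $\asymp N^d$ functions are orthogonal in $L^2(\mathbb R^d)$, with squared norm $(N\ell^{d-1})^{-1}$. For a common direction this follows from orthonormality of the translates. For different directions, the Fourier supports are disjoint when $C$ is large.

Define functions on the torus by

$$
g_{\omega,b,p}(t)=\chi(|t|)\,\chi\big(\ell(\omega\cdot t-b/N)\big)\,G_{\omega,b,p}(t).
$$

Both $\ell$ and $N/\ell$ are positive powers of $N$, so the cutoffs change each function by $O_M(N^{-M})$ in $L^2$, for every $M$. With a single index $i=(\omega,b,p)$, it follows that

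$$
\Big\|\sum_ia_ig_i\Big\|_2^2\asymp\frac1{N\ell^{d-1}}\sum_ia_i^2. \tag{6}
$$

Fix $(\omega,b)$ and signs $\epsilon_i$. Then $\sum_p\epsilon_{\omega,b,p}g_{\omega,b,p}=\phi(u)v$, where

$$
u=N\tilde\chi(t)\,\omega\cdot t-b,\qquad
v=\chi(|t|)\chi\big(\ell(\omega\cdot t-b/N)\big)\sum_p\epsilon_{\omega,b,p}\eta(\ell O_\omega t-p).
$$

The support of $v$ has measure $O(1/\ell)$, and its derivatives of order $j\ge0$ are $O(\ell^j)$. Interpolation gives $\|v\|_{H^s}\lesssim\ell^{s-1/2}=N$. Lemma 8(ii) yields

$$
F_{\omega,b,\epsilon}:=cN^{-2}\sum_p\epsilon_{\omega,b,p}g_{\omega,b,p}\in\mathcal F. \tag{7}
$$

Let $T\asymp N^d\ell^{1-d}$ be the number of pairs $(\omega,b)$.

**Testing bound.** Consider $f_\epsilon=\lambda\sum_i\epsilon_ig_i$, and suppose $\lambda^2/(N\ell^{d-1})\asymp1/n$. By (6), squared distances are comparable to Hamming distances divided by $n$. The sample distributions of neighboring vertices have bounded KL divergence. Assouad's argument (Tsybakov, 2009, Section 2.7) shows that every estimator has risk $\gtrsim N^d/n$ *on average over uniform signs*.

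**Arbitrary estimators.** Take $\lambda=cN^{-2}/T$. Then $f_\epsilon$ is the average of the functions (7), so it belongs to $\mathcal F$. The testing condition becomes

$$
n\asymp N^{2d+5}\ell^{1-d}=N^{2r_0+d}.
$$

The resulting lower bound is $n^{-2r_0/(2r_0+d)}$. Together with the Sobolev bound, this proves the first assertion of Theorem 4.

**Linear estimators.** We use the second-moment principle of Donoho et al. (1990). Conditional on the inputs, the risk at $f$ is

$$
\Big\|\sum_jf(t_j)\varphi_j-f\Big\|_2^2+\sum_j\|\varphi_j\|_2^2.
$$

Its average over a prior depends only on the second moments of that prior. Choose $\omega,b,\epsilon$ uniformly in (7). The coefficients in the system $(g_i)$ then have second-moment matrix $c^2N^{-4}T^{-1}I$. So do those of $f_\epsilon$ with $\lambda=cN^{-2}T^{-1/2}$.

The two average risks therefore agree, although the latter functions need not lie in $\mathcal F$. The testing condition is now $n\asymp N^{d+5}$, and the lower bound is $n^{-5/(5+d)}$. $\square$

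### B.2 Gaussian width of the KL ball

Set

$$
\alpha=s-\frac d2,\qquad \bar\alpha=\min\Big\{\alpha,\frac32\Big\},\qquad
\beta=r-\frac d2=\min\Big\{\alpha,\frac32+\frac{2\alpha}{2s-1}\Big\}\le\frac52.
$$

Let $N$ be a large power of two. We write $\lessapprox$ for an inequality up to a constant times a fixed power of $\log N$. For dyadic $\ell$, let $\mathcal Q_\ell$ be the partition of $\mathbb T^d$ into cubes of side $1/\ell$. In this subsection the design is fixed, and its empirical measure satisfies

$$
\mu_n(Q)\le2N^{-d}\qquad(Q\in\mathcal Q_N). \tag{8}
$$

We identify functions with their values at the design points and use the empirical inner product $\langle\cdot,\cdot\rangle_n$. Define

$$
\mathcal G(\mathcal T)=\mathbb E_\zeta\sup_{f\in\mathcal T}\sqrt n\,|\langle\zeta,f\rangle_n|.
$$

A linear map increases $\mathcal G$ by at most its operator norm. Dudley's inequality bounds $\mathcal G(\mathcal T)$ by a constant times $\sup_{\mathcal T}\|f\|_n+\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,\|\cdot\|_n,\varepsilon)}\,d\varepsilon$.

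Let $\Pi_m$ be the empirical orthogonal projection onto piecewise polynomials of degree at most $m$ on $\mathcal Q_N$, and let $\Pi_m^\perp=I-\Pi_m$. Both act separately on each cube. Fix $m=\lceil s\rceil\lceil s\log_2N\rceil$.

We use three standard Sobolev estimates (Birman and Solomjak, 1967). First, the ball $U_R=\{\|u\|_{H^s}\le R\}$ satisfies

$$
\log\mathcal N(U_R,\|\cdot\|_\infty,\varepsilon)\lesssim(R/\varepsilon)^{d/s}. \tag{9}
$$

Second, for $v\in U_R$ there are polynomials $p_Q$ of degree at most $\lceil s\rceil$ with

$$
\sum_{Q\in\mathcal Q_\ell}\|v-p_Q\|_{L^\infty(Q)}^2\lesssim R^2\ell^{-2\alpha}. \tag{10}
$$

Third, Sobolev embedding on each rescaled cube and (8) give

$$
\|f\|_n\lesssim\|f\|_2+N^{-s}\|f\|_{H^s}. \tag{11}
$$

**Lemma 9.** *Uniformly over $\psi\in\mathcal S$, we have $\mathcal G(\mathcal D_\psi)\lesssim1$ and $\mathcal G(\Pi_m^\perp\mathcal D_\psi)\lessapprox N^{-\beta}$.*

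*Proof.* Since $d/s<2$, (9) and Dudley's inequality give $\mathcal G(\psi(U_R))\lesssim R$ for $R\ge1$. Summing over dyadic $R$ with weights $R^{-2}$ proves the first claim. It also shows that radii above $N^3$ contribute $O(N^{-3})$ to the second. It remains to prove

$$
\mathcal G(\mathcal T)\lessapprox R^2N^{-\beta},\qquad
\mathcal T:=\Pi_m^\perp\psi(U_R),\quad 1\le R\le N^3. \tag{12}
$$

Put $\varepsilon_0=RN^{-s}$. By (9), scales $\varepsilon\lessapprox\varepsilon_0$ contribute $\lessapprox RN^{-\alpha}$ to Dudley's integral.

*Step 1: active cubes.* For $u\in U_R$, let $v$ be its Fourier truncation to $|k|\le N$. By (11), $\|u-v\|_n\lesssim\varepsilon_0$. The embedding $H^{(d+3)/2}\subset C^{1,1/2}$ gives

$$
\|\nabla v\|_{C^{1/2}}\lesssim RN^{3/2-\bar\alpha}. \tag{13}
$$

Call $Q\in\mathcal Q_N$ *active* if

$$
\operatorname{osc}_Qv>1/4\quad\text{and}\quad\inf_Q|v|\le s\log N.
$$

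Let $e_Q=\|v-p_Q\|_{L^\infty(Q)}$, using (10) with $\ell=N$. On an inactive cube, $\psi(v)$ is within $O(e_Q+N^{-s})$ of a polynomial of degree at most $m$. There are three cases.

- If $\inf_Q|v|>s\log N$, use the constant $\psi(+\infty)$ or $\psi(-\infty)$.
- If $e_Q>1/4$, use zero.
- Otherwise, $p_Q$ stays within $1/2$ of a real number. The Taylor coefficients of $\psi$ there are at most one in modulus. Compose its Taylor polynomial of degree $\lceil s\log_2N\rceil$ with $p_Q$.

By (8) and (10), the restriction of $\Pi_m^\perp\psi(v)$ to all inactive cubes has empirical norm $O(\varepsilon_0)$.

*Step 2: counting active cubes.* An active cube contains a point where $\max_i|\partial_iv|\ge N/(4d)$. If no $u\in U_R$ has an active cube, then $\mathcal T$ has radius $O(\varepsilon_0)$ and (12) follows. Otherwise, (13) implies $R^2N^{1-2\bar\alpha}\gtrsim1$.

By (13), we can then choose a dyadic $\Lambda\in[1,N]$, independent of $u$, such that

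$$
\Lambda\lesssim R^2N^{1-2\bar\alpha}, \tag{14}
$$

and either $\Lambda=N$ or $\nabla v$ varies by at most $N/(8d)$ on each cube of $\mathcal Q_\Lambda$. For every dyadic $\ell\le N$, we claim:

**(a)** The number of cubes in $\mathcal Q_\ell$ containing an active cube is $\lessapprox M_\ell:=\ell^{d-1}\min\{\ell,\Lambda\}$.

**(b)** Within any cube of $\mathcal Q_\ell$, the active cubes have total $\mu_n$-mass $\lessapprox\ell^{-d}\max\{\ell,\Lambda\}/N$.

Both claims are immediate if $\Lambda=N$. Otherwise, consider a cube of $\mathcal Q_\Lambda$ containing an active cube. There are a coordinate $i$ and a number $G\gtrsim N$ such that, throughout this cube, $|\partial_iv|\ge G/2$ and $\max_j|\partial_jv|\le2G$.

For $\Lambda\le\ell\le N$, divide this cube into columns of width $1/\ell$ parallel to coordinate $i$. Two points of one column at which $|v|\le s\log N$ have $i$-th coordinates within $O((\log N)/G+1/\ell)$. Thus only $O(\log N)$ cubes of $\mathcal Q_\ell$ in each column contain such points.

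Counting columns gives (a) for $\ell\ge\Lambda$, and (a) is trivial for smaller $\ell$. Using columns of width $1/N$ and (8) gives (b) for $\ell\ge\Lambda$. Summing over cubes of $\mathcal Q_\Lambda$ gives (b) for smaller $\ell$.

In particular, (b) with $\ell=1$ shows that

$$
\sup_{f\in\mathcal T}\|f\|_n\lessapprox\varepsilon_0+\sqrt{\Lambda/N}. \tag{15}
$$

*Step 3: covering.* Encode $u$ by listing the cubes in (a) and recording $p_Q$ on each listed cube to uniform accuracy $N^{-s}$. Since $\|p_Q\|_{L^\infty(Q)}\lesssim N^3$, this takes $\lessapprox M_\ell$ bits.

Suppose that $u$ and $\tilde u$ have the same code, with truncations $v$ and $\tilde v$. By (10),

$$
\sum_{Q\ \mathrm{listed}}\|v-\tilde v\|_{L^\infty(Q)}^2\lesssim R^2\ell^{-2\alpha}.
$$

On cubes inactive for both functions, use Step 1. Every other cube lies in a listed cube. There we use (b), the Lipschitz bound on $\psi$, and the fact that $\Pi_m^\perp$ is a contraction on each cube. This gives

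$$
\|\Pi_m^\perp(\psi(u)-\psi(\tilde u))\|_n\lessapprox\varepsilon_0+\varepsilon_\ell,\qquad
\varepsilon_\ell:=R\ell^{-s}\sqrt{\max\{\ell,\Lambda\}/N}.
$$

The numbers $\varepsilon_\ell$ decrease, consecutive ones are comparable, and $\varepsilon_N=\varepsilon_0$. Apply Dudley's inequality with these $O(\log N)$ covers and (15). Using $M_\ell\le N^d$ and (14), we obtain

$$
\begin{aligned}
\mathcal G(\mathcal T)
&\lessapprox RN^{-\alpha}+\max_\ell\sqrt{M_\ell}\min\{\varepsilon_\ell,\sqrt{\Lambda/N}\}\\
&\lesssim RN^{-\alpha}+R^2\max_\ell\min\{N^{-\bar\alpha}\ell^{-\alpha},\ N^{1/2-2\bar\alpha}\ell^{(d-1)/2}\}.
\end{aligned}
$$

If $\alpha\le3/2$, the first entry of the minimum is at most $N^{-\alpha}=N^{-\beta}$. If $\alpha>3/2$, the entries cross at $\ell=N^{2/(2s-1)}$, where both equal $N^{-3/2-2\alpha/(2s-1)}$. This proves (12). $\square$

**Lemma 10.** *Under (8), $\mathcal G(\Pi_{2m}^\perp\mathcal F)\lessapprox N^{-\beta}$.*

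*Proof.* Apply Lemma 5 to $g=n^{-1/2}\sum_i(\Pi_{2m}^\perp\zeta)_i\delta_{t_i}$ and average over $\zeta$:

$$
\mathcal G(\Pi_{2m}^\perp\mathcal F)\lesssim\sum_jc_j\,\mathbb E_Z\,\mathcal G\big(\Pi_{2m}^\perp(\tau_j(Z)\mathcal D_{\psi_j})\big). \tag{16}
$$

We first approximate $\tau_j(Z)$. The Fourier block of $Z$ at frequency $2^i$ has variance $O(2^{-2i\alpha})$. By Bernstein's inequality for trigonometric polynomials and a Gaussian union bound, its supremum has $L^p(\mathbb P)$ norm $O_p(2^{-i\alpha}\sqrt{i+1})$.

Let $Z_N$ be the Fourier truncation of $Z$ at $N$, and let $k=\lceil s\rceil>\alpha$. In every fixed $L^p(\mathbb P)$, summing blocks gives

$$
\|Z-Z_N\|_\infty\lessapprox N^{-\alpha},\qquad
\|Z_N\|_\infty\lesssim1,\qquad
\|Z_N\|_{C^k}\lessapprox N^{k-\alpha}.
$$

The chain rule and interpolation of derivatives give

$$
\|\tau_j(Z_N)\|_{C^k}\lesssim j^k(1+\|Z_N\|_\infty)^{k-1}(1+\|Z_N\|_{C^k}).
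$$

Taylor expansion on each cube therefore yields $\tau_j(Z)=P_j+E_j$. Here $P_j$ is piecewise polynomial of degree at most $m$, and $\mathbb E\|E_j\|_\infty\lessapprox j^kN^{-\alpha}$.

For every $f$, the product $P_j\Pi_mf$ is annihilated by $\Pi_{2m}^\perp$. Hence

$$
\Pi_{2m}^\perp(\tau_j(Z)f)=\Pi_{2m}^\perp\big(E_j\Pi_mf+\tau_j(Z)\Pi_m^\perp f\big).
$$

The $j$-th width in (16) is at most $\|E_j\|_\infty\mathcal G(\mathcal D_{\psi_j})+\mathcal G(\Pi_m^\perp\mathcal D_{\psi_j})$. Apply Lemma 9 and sum, using $\beta\le\alpha$ and the rapid decay of $c_j$. $\square$

### B.3 Proof of the upper bound in Theorem 4

Choose a dyadic $N\asymp n^{1/(2r+d)}$. Then

$$
N^d/n\asymp N^{-\beta}/\sqrt n\asymp n^{-2r/(2r+d)}.
$$

A Chernoff bound shows that (8) holds with probability $1-O(1/n)$. Write $\Pi=\Pi_{2m}$, whose rank is $\lessapprox N^d$. For sufficiently large $C_0$, Lemma 10 gives, on (8),

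$$
\operatorname{rank}(\Pi)/n\le\lambda_2,\qquad n^{-1/2}\mathcal G(\Pi^\perp\mathcal F)\le\lambda_2. \tag{17}
$$

By Gaussian concentration, a seminorm of a Gaussian vector exceeds $C\sqrt{\log n}$ times its mean with probability at most $1/n$. Increasing $C_0$, we therefore also have, with probability $1-O(1/n)$,

$$
\|\Pi\zeta\|_n^2\le\lambda_2,\qquad \sup_{f\in\mathcal F}|\langle\zeta,\Pi^\perp f\rangle_n|\le\lambda_2/2.
$$

**Empirical error.** Put $\Delta=h_{\hat\pi}-f^\circ$ and $\hat B=\mathrm{KL}(\hat\pi\|\nu)$. By (2), $\Delta\in(2+B+\hat B)\mathcal F$. Optimality in (1) gives

$$
\tfrac12\|\Delta\|_n^2+\lambda_2\hat B
\le\lambda_2B+\langle\zeta,\Delta\rangle_n
\le\lambda_2B+\sqrt{\lambda_2}\|\Delta\|_n+\tfrac{\lambda_2}2(2+B+\hat B).
$$

Consequently,

$$
\|\Delta\|_n^2\lesssim\lambda_2,\qquad \hat B\lesssim1. \tag{18}
$$

**Population error.** We use the standard localization argument (Wainwright, 2019, Chapter 14). Define

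$$
S_\delta=\sup_{f\in\mathcal F,\ \|f\|_2\le\delta}\big|\|f\|_n^2-\|f\|_2^2\big|.
$$

Since $|f|\le1$, symmetrization, contraction and the comparison of Rademacher with Gaussian averages give

$$
\mathbb ES_\delta\lesssim n^{-1/2}\,\mathbb E\,\mathcal G(\{f\in\mathcal F:\|f\|_2\le\delta\}).
$$

Split $f=\Pi f+\Pi^\perp f$ and use (17), together with $\|f\|_n^2\le\delta^2+S_\delta$. Designs violating (8) contribute $O(1/n)$. We get

$$
\mathbb ES_\delta\lesssim\sqrt{\lambda_2(\delta^2+\mathbb ES_\delta)}+\lambda_2.
$$

For $\delta^2=C\lambda_2$ with $C$ large, this implies $\mathbb ES_\delta\le\delta^2/8$. Talagrand's inequality gives, with probability at least $1-1/n$,

$$
S_\delta\le2\mathbb ES_\delta+C'\delta\sqrt{\frac{\log n}{n}}+C'\frac{\log n}{n}\le\frac{\delta^2}2.
$$

Since $\mathcal F$ is convex and contains zero, rescaling shows that $\|f\|_2^2\le2\|f\|_n^2+\delta^2$ for all $f\in\mathcal F$. Apply this to $\Delta/(2+B+\hat B)$ and use (18). Then $\|\Delta\|_2^2\lesssim\lambda_2$ with probability $1-O(1/n)$. On the remaining event, $|\Delta|\le2$. Taking expectations completes the proof. $\square$
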